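# Thompson Sampling with Fixed Inflation Has Logarithmic Regret in the Stochastic Linear Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hamidi and Bayati (2020) proved an $O(\log^2T)$ regret bound for optimistic and randomized linear bandit algorithms under margin and diversity conditions. For OFUL the second logarithm is known to be necessary. We remove it for Thompson sampling (TS). If the posterior covariance is multiplied by a fixed number $\iota^2\ge 1+d/2$, then TS has the optimal regret $O(\log T)$ at every parameter satisfying these conditions, without knowing the horizon or any gap. With Gaussian noise, every $\iota\ge1$ works outside a parameter set of zero $(d+2-2\iota^2)$-dimensional Hausdorff measure, so uninflated TS works at almost every such parameter. We also compute the exact coefficient of $\log T$. Finally, we show that $\iota<1$ can fail on an open set, and that the exceptional set cannot be dropped when $\iota=1$: on a fixed three-dimensional instance with a positive gap, uninflated TS has regret at least $T^{1/5}$ for infinitely many $T$.

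**Keywords:** stochastic linear bandit, contextual bandit, Thompson sampling, margin condition, variance inflation

## 1. Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector from a set of actions in $\mathbb R^d$ and sees a noisy reward whose mean is linear in that vector. The worst-case regret over $T$ rounds is of order $\sqrt T$. Much less is possible when the action sets are drawn at random, near ties are rare (a *margin* condition), and the optimal actions point in many directions (a *diversity* condition).

Goldenshluger and Zeevi (2013) showed that the minimax rate under these conditions is $\log T$. Their algorithm uses forced sampling tuned to unknown constants of the instance, as does its high-dimensional extension by Bastani and Bayati (2020). Greedy play needs no tuning but requires stronger assumptions on the contexts (Bastani et al. 2021).

Hamidi and Bayati (2020) asked what the standard algorithms achieve. They obtained $O(\log^2T)$ for a family that contains OFUL (Abbasi-Yadkori et al. 2011) and TS. Song and Zhou (2022) then proved that OFUL really does incur $\log^2T$. They recovered $\log T$ by turning greedy after a truncation time. That time depends on the horizon and on an unknown constant, and overshooting it by a power of $\log T$ costs a factor $\log\log T$ in their bound.

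This leaves TS. Its frequentist analyses inflate the posterior covariance by a factor of order $d\log T$, so that each sample is optimistic with constant probability (Agrawal and Goyal 2013, Abeille and Lazaric 2017). The inflation then multiplies the cost of every near tie. Uninflated TS, the version commonly run, is not covered by these analyses.

**Contributions.** We study TS with covariance inflated by a constant $\iota^2$.

1. If $\iota^2\ge1+d/2$, the regret is $O(\log T)$ under margin and diversity conditions weaker than those of Hamidi and Bayati. To our knowledge, this is the first rate-optimal frequentist bound for TS under their conditions.
2. With Gaussian noise, the same holds for every $\iota\ge1$ outside a Lebesgue-null set of parameters. We bound the dimension of that set, and we find the limit of $\mathrm{Regret}(T)/\log T$ under full diversity.
3. In the $k$-armed contextual bandit with an intercept, both conditions can be dropped. For every bounded context distribution and Gaussian noise, uninflated TS has logarithmic regret at almost every parameter.
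4. Both the restriction $\iota\ge1$ and the exceptional set at $\iota=1$ are necessary.

The main observation is that constant-probability optimism is far more than diversity requires. A polylogarithmic number of nearly optimistic rounds locates the parameter, after which the optimal actions supply the information.

### 1.1. Other literature

Our linear expansion argument refines that of Hamidi and Bayati (2020). Papini et al. (2021) obtain constant regret from diversity under a positive gap or a stronger margin condition. Kim et al. (2023) obtain logarithmic regret for a doubly robust variant of TS. Lee and Oh (2025) show that a sparse schedule of exploration suffices in gapped problems. Allowing a fixed slack in the optimism event is familiar from the analysis of finite-armed TS (Agrawal and Goyal 2017).

Abeille et al. (2025) prove square-root bounds without inflation on smooth, strongly convex action sets. Hamidi and Bayati (2020b) show that uninflated TS can have linear regret for a time exponential in $d$. Our lower bound instead fixes the instance and lets $T$ grow. Our bound on the exceptional set is in the spirit of the result that superefficiency is confined to null sets (Barron and Hengartner 1998).

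### 1.2. Organization

Section 2 gives the model. Section 3 isolates the property of the estimator that we need. Section 4 proves the regret bound, Section 5 applies it to contextual bandits, and Section 6 gives the lower bounds. Longer proofs are in the appendix.

## 2. Problem Formulation and Notation

Let $\mathcal A$ be a random nonempty compact subset of $\{a\in\mathbb R^d:\|a\|\le\mathbf a\}$, where $\mathbf a\ge1$. In round $t$ the learner receives a copy $\mathcal A_t$ of $\mathcal A$, independent of the past. It picks $A_t\in\mathcal A_t$ and observes $Y_t=\langle\theta,A_t\rangle+\varepsilon_t$. The parameter $\theta$ is fixed. The noise is 1-sub-Gaussian given everything up to the choice of $A_t$. By *Gaussian noise* we mean independent $N(0,1)$ noise.

Write $g(a)$ for the difference between the best mean reward in the current set and $\langle\theta,a\rangle$. Then $\mathrm{Regret}(T)=\sum_{t\le T}\mathbb E\,g(A_t)$. With $\|x\|_B^2=x^\top Bx$, put
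$$V_t=I+\sum_{s<t}A_sA_s^\top,\qquad \Sigma_t=V_t^{-1},\qquad \hat\theta_t=\Sigma_t\sum_{s<t}A_sY_s .$$

**Algorithm 1 (TS with inflation $\iota$).** In round $t$, draw an independent $\xi_t\sim N(0,I)$, set $\tilde\theta_t=\hat\theta_t+\iota\Sigma_t^{1/2}\xi_t$, and play the maximizer of $\langle\tilde\theta_t,a\rangle$ over $\mathcal A_t$.

This is Algorithm 2 of Hamidi and Bayati (2020), with the noise and prior variances rescaled to one. Since $\tilde\theta_t$ has a density, the maximizer is almost surely unique, and hence an extreme point. We write
$$e_t=\hat\theta_t-\theta,\qquad v_t=\tilde\theta_t-\theta,\qquad \zeta_t=\sum_{s<t}A_s\varepsilon_s,\qquad Z_n=\max_{s\le n}\|e_s\|_{V_s},$$
so that $V_te_t=\zeta_t-\theta$.

**Assumption 1 (Quadratic margin).** The optimal action $A^\star\in\mathcal A$ is almost surely unique, and for some $L$,
$$\psi(v):=\mathbb E\max_{a\in\mathcal A}\big[\langle v,a-A^\star\rangle-g(a)\big]\le L\|v\|^2\quad\text{for all }v .$$

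Let $M=\mathbb E[A^\star A^{\star\top}]$, let $W$ be its range, and let $\Pi$ be the orthogonal projection onto $W$.

**Assumption 2 (Diversity).** For some $\delta>0$, almost surely every $a\in\mathcal A$ with $g(a)\le\delta$ lies in $W$.

**Remark 1.** Both assumptions follow from those of Hamidi and Bayati. Let $\Delta$ be the infimum of $g$ over the extreme points other than $A^\star$, so that a tie counts as $\Delta=0$. Their margin condition is $\mathbb P(\Delta\le z)\le c_0z$ for $z\le\delta$. For $2\mathbf a\|v\|\le\delta$ it gives
$$\psi(v)\le\mathbb E(2\mathbf a\|v\|-\Delta)_+\le2c_0\mathbf a^2\|v\|^2,$$
and $\psi(v)\le2\mathbf a\|v\|$ covers larger $v$. Their diversity condition asks that $\mathbb E[A^\star A^{\star\top}1\{\Delta\ge\delta\}]\succeq\upsilon I$ on a subspace containing all $\delta$-optimal actions. That subspace is then $W$. They also permit the law of $\mathcal A_t$ to vary with $t$. We keep it fixed, as Goldenshluger and Zeevi do.

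**Conventions.** The letter $n$ ranges over $4,8,16,\dots$, and *block $n$* consists of the rounds $n/2<t\le n$. Positive constants $c,C$ may change from line to line and do not depend on $n$, $t$ or $T$. The symbol $\mathbb E_s$ conditions on the first $s-1$ rounds, and $\Phi$ is the standard normal distribution function.

**Standard tools.** For $\kappa\ge1$ and vectors $a_i$ of norm at most $\mathbf a$, the elliptical potential lemma gives
$$\sum_{i\le N}\|a_i\|^2_{(\kappa I+\sum_{j<i}a_ja_j^\top)^{-1}}\le(1+\mathbf a^2)\,d\log(1+N\mathbf a^2/\kappa).\tag{2.1}$$
Next, average $\exp\sum_{s<t}(\langle u,A_s\rangle\varepsilon_s-\frac12\langle u,A_s\rangle^2)$ over $u\sim N(-\theta,I)$. The result is the supermartingale $\exp(\frac12\|e_t\|_{V_t}^2-\frac12\|\theta\|^2)/\sqrt{\det V_t}$, so
$$\mathbb P(Z_n>z)\le e^{\|\theta\|^2/2}(1+n\mathbf a^2)^{d/2}e^{-z^2/2}.\tag{2.2}$$
Both arguments are as in Abbasi-Yadkori et al. (2011). Consequently, for a suitable $\rho=C\sqrt{\log n}$, with probability at least $1-n^{-3}$,
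$$\|v_s\|_{V_s}\le\rho\quad\text{for all }s\le n.\tag{2.3}$$
Finally, for adapted $X_s\in[0,\mathbf a^2]$, the process $\exp\sum_s((1-e^{-1})\mathbb E_sX_s-X_s)/\mathbf a^2$ is a supermartingale. So with probability at least $1-n^{-3}$,
$$\sum_{s\le n}\mathbb E_sX_s\le2\sum_{s\le n}X_s+6\mathbf a^2\log n.\tag{2.4}$$

## 3. Tame Parameters

An estimation error of normalized size $z$ can trap TS for about $e^{z^2/(2\iota^2)}$ rounds. The next definition asks that such errors be just rare enough.

**Definition 1 (Tameness).** Fix the law of $\mathcal A$ and $\iota\ge1$. The parameter $\theta$ is *tame* if for some $C$,
$$\mathbb P_\theta(Z_n>z)\le C\,n^{\iota^2-1}(\log n)^Ce^{-z^2/2}\quad\text{for all $n$ and all }0\le z\le2\iota\sqrt{\log n}.$$

By (2.2), every parameter is tame when $\iota^2\ge1+d/2$. A polynomial factor in (2.2) is unavoidable for general adaptive designs (Lai and Wei 1982). However, one policy can incur it at only a few parameters.

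**Lemma 1.** Suppose the noise is Gaussian and $1\le\iota^2<1+d/2$. The set $\mathcal E_\iota$ of parameters that are not tame has zero $(d+2-2\iota^2)$-dimensional Hausdorff measure. In particular, it is Lebesgue-null.

The proof is in Appendix A.1.

## 4. Logarithmic Regret Bound

**Theorem 1.** Let Assumptions 1 and 2 hold at $\theta$. Suppose that either

- (a) $\iota^2\ge1+d/2$, or
- (b) $1\le\iota^2<1+d/2$, the noise is Gaussian, and $\theta\notin\mathcal E_\iota$.

Then Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le C\log T\qquad\text{for all }T\ge2 .$$
Suppose in addition that $M$ is invertible, the noise has conditional variance one, and $\psi(v)=\frac12v^\top Jv+o(\|v\|^2)$ as $v\to0$. Then
$$\lim_{T\to\infty}\frac{\mathrm{Regret}(T)}{\log T}=\frac{1+\iota^2}{2}\operatorname{tr}(JM^{-1}).\tag{4.1}$$

**Remark 2 (Constants).** In case (a), under the conditions of Remark 1, $C$ depends only on $d,\iota,\mathbf a,\|\theta\|,c_0,\delta,\upsilon$ and, if $W\neq\mathbb R^d$, on the number $\varsigma$ defined before Lemma 3. In case (b) it also depends on the constant in Definition 1.

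**Remark 3 (Dimension).** Suppose $|\mathcal A|\le k$, $M\succeq\upsilon I$, and $\mathbb P(\Delta\le z)\le c_0z$ for all $z$. For $G\sim N(0,M^{-1})$, a union bound over the actions gives
$$\frac{\mathbb E\psi(sG)}{s^2}\le\int_0^\infty c_0z\min\{1,ke^{-\upsilon z^2/(8\mathbf a^2)}\}\,dz=\frac{4c_0\mathbf a^2(1+\log k)}{\upsilon}.$$
The left side tends to $\frac12\operatorname{tr}(JM^{-1})$ as $s\to0$. In the scaling of Song and Zhou (2022), $k=2$, $\mathbf a^2=O(d)$, and $c_0,\upsilon$ are constants. For $\iota=1$ the limit (4.1) is then $O(d)$, which is the order of their minimax lower bound. Their bounds hold at finite $T$, whereas (4.1) is a limit.

The proof uses two lemmas, proved in Appendices A.2 and A.3. The first gives linear growth of the design on $W$. Let
$$K_t=\Pi+\sum_{s<t:\,A_s\in W}A_sA_s^\top\preceq V_t .$$

**Lemma 2 (Linear expansion from rare optimism).** Let $\theta$ be tame and let Assumptions 1 and 2 hold. There are $c_1,\eta>0$ and, for all large $n$, events $E_n$ with $\mathbb P(E_n^c)\le n^{-1}e^{-c\sqrt{\log n}}$ on which every round $t$ of block $n$ satisfies
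$$\|v_t\|_{V_t}\le\rho,\qquad K_t\succeq c_1n\,\Pi,\qquad A_t\notin W\ \Rightarrow\ \|A_t\|_{\Sigma_t}>\eta/\rho .$$

The second gives logarithmic growth in every other direction that can be explored. Let $U$ be the smallest subspace that almost surely contains $\mathcal A$. Let $\varsigma>0$ be the minimum of $\mathbb E\max_{a\in\mathcal A}\langle u,a\rangle^2$ over unit vectors $u\in U$. Each $V_t$ leaves $U$ invariant.

**Lemma 3 (Logarithmic expansion).** Let $\theta$ be tame. For all large $n$, the event $F_n$ that $V_{n/2}\succeq c(\log n)I$ on $U$ has probability at least $1-n^{-1/3}$.

**Proof of Theorem 1.** In both cases $\theta$ is tame. We ignore finitely many initial blocks, which cost $O(1)$.

*Step 1: the cost of a small perturbation.* For fixed $u$, let $B$ be a measurable maximizer of $\langle\theta+u,\cdot\rangle$ over $\mathcal A$, and put $r(u)=\mathbb E g(B)$. For every real $s$,
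$$\psi((1+s)u)\ge(1+s)\,\mathbb E\langle u,B-A^\star\rangle-r(u),$$
with equality at $s=0$. Hence $s\,r(u)\le\psi((1+s)u)-(1+s)\psi(u)$. Taking $s=1$ and using $\psi\ge0$ gives
$$r(u)\le4L\|u\|^2.\tag{4.2}$$
If $\psi$ has the stated expansion, taking small $s$ of both signs gives
$$r(u)=\tfrac12u^\top Ju+o(\|u\|^2).\tag{4.3}$$

*Step 2: actions outside $W$.* On $E_n$, (2.1) shows that block $n$ has at most $C\log^2n$ rounds with $A_t\notin W$. By Lemma 3, the blocks on which $E_n\setminus F_n$ occurs contain $O(1)$ such rounds in expectation, in total.

Now let $N$ count the rounds $t\le T$ with $A_t\notin W$ whose block satisfies $E_n\cap F_n$. Put $\kappa=\log(2T)\ge\log n$. In such a round, $V_t+\kappa I\preceq C(\kappa/\log n)V_t$ on $U$, so
$$\|A_t\|^2_{(V_t+\kappa I)^{-1}}\ge\frac{\log n}{C\kappa}\cdot\frac{\eta^2}{\rho^2}=\frac c\kappa .$$
Applying (2.1) to these $N$ actions alone gives $cN/\kappa\le C\log(1+N\mathbf a^2/\kappa)$. Therefore $N\le C\kappa$.

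*Step 3: actions in $W$.* For $t$ in block $n$, set
$$u_t=\Pi v_t\cdot1\{c_1n\|\Pi v_t\|^2\le\rho^2\},$$
and let $B_t$ be the maximizer of $\langle\theta+u_t,\cdot\rangle$ over $\mathcal A_t$. Since $u_t$ is independent of $\mathcal A_t$, we have $\mathbb Eg(B_t)=\mathbb Er(u_t)$. Also $g(B_t)\le2\mathbf a\|u_t\|\le\delta$, so $B_t\in W$.

On $E_n$ we have $u_t=\Pi v_t$, so $\theta+u_t$ and $\tilde\theta_t$ agree as linear functions on $W$. If moreover $A_t\in W$, uniqueness of $A_t$ forces $A_t=B_t$. Since $\sum_nn\,\mathbb P(E_n^c)<\infty$, Step 2 yields
$$\mathrm{Regret}(T)=\sum_{t\le T}\mathbb Er(u_t)+\begin{cases}O(1)&\text{if }W=\mathbb R^d,\\ O(\log T)&\text{in general.}\end{cases}\tag{4.4}$$

*Step 4: moments of $u_t$.* Let $E_n'$ be the intersection of the events $E_m$ over powers of two $m\in[\sqrt n,n]$. It fails with probability at most $2n^{-1/2}$. On it, $O(\sqrt n)$ of the first $n$ actions lie outside $W$.

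Apply $\Pi$ to the identity $V_tv_t=\zeta_t-\theta+\iota V_t^{1/2}\xi_t$. This gives
$$K_t\Pi v_t=S_t-\Pi\theta-\sum_{s<t:\,A_s\notin W}\langle A_s,v_t\rangle\Pi A_s,\qquad S_t:=\Pi\zeta_t+\iota\Pi V_t^{1/2}\xi_t .$$
On $E_n'$, Cauchy–Schwarz bounds the norm of the last sum by $Cn^{1/4}\rho$, so
$$K_tu_t=S_t+O(t^{1/3}).\tag{4.5}$$
Sub-Gaussianity gives $\mathbb E\|S_t\|^4\le Ct^2$. Off $E_n'$ we still have $\|u_t\|^2\le C(\log n)/n$. Hence $\mathbb E\|u_t\|^4\le C/t^2$. By (4.2), $\mathbb Er(u_t)\le C/t$, and (4.4) proves the first claim.

*Step 5: the limit.* Put $D_z=\sup\{\|a-A^\star\|:a\in\mathcal A,\ g(a)\le z\}$. By compactness and uniqueness, $\mathbb ED_z\to0$ as $z\to0$. Moreover,
$$\mathbb E\|A_s-A_s^\star\|\le\mathbb ED_z+2\mathbf a\,\mathbb Eg(A_s)/z .$$
Sublinear regret and the law of large numbers now give $V_t/t\to M$ in $L^1$.

Here $\Pi=I$ and $K_t=V_t$. By (4.5), $\sqrt t\,u_t-M^{-1}S_t/\sqrt t\to0$ in probability, and also in $L^2$ because the fourth moments are bounded. Since $\mathbb E[S_tS_t^\top]=\mathbb E[V_t-I]+\iota^2\mathbb EV_t$, we obtain
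$$t\,\mathbb E[u_tu_t^\top]\to(1+\iota^2)M^{-1}.$$
As $u_t\to0$ uniformly, (4.3) and (4.4) give (4.1). ∎

## 5. The $k$-Armed Contextual Bandit

Let $\theta=(\theta_1,\dots,\theta_k)$ and let $X$ be a random context. Action $j$ places $X$ in the $j$-th block of coordinates, so its mean reward is $\langle\theta_j,X\rangle$. Assume only that $0<x_{\min}\le\|X\|\le\mathbf a$. The lower bound is automatic when $X$ contains an intercept.

**Corollary 1.** For every such context distribution, Gaussian noise and any $\iota\ge1$, Algorithm 1 has regret $O(\log T)$ at Lebesgue-almost every $\theta$.

**Proof.** We show that both assumptions hold almost everywhere. By Fubini's theorem, $A^\star$ is almost surely unique for almost every $\theta$. The function $H(w)=\mathbb E\max_a\langle w,a\rangle$ is convex, and $\psi$ is its first-order Taylor remainder at $\theta$. By Alexandrov's theorem, $H$ has a second-order expansion almost everywhere. This gives Assumption 1.

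Let $W_j(\theta)$ be the range of $\mathbb E[XX^\top1\{j\text{ is optimal}\}]$, so that $W=\bigoplus_jW_j$. The contexts on which $j$ wins by some small fixed amount already span $W_j(\theta)$. Hence $W_j(\theta')\supseteq W_j(\theta)$ for all $\theta'$ near $\theta$.

Let $\mathcal N_m$ be the set of parameters with an almost surely unique optimum and $\dim W=m$ at which Assumption 2 fails. Take $\theta\in\mathcal N_m$. By covering the sphere with finitely many caps, we find an arm $j$ and a unit vector $u$ such that, for every $z>0$,
$$\mathbb P\big(X\notin W_j(\theta),\ \text{arm $j$ has gap at most }z,\ \langle u,X\rangle\ge\|X\|/2\big)>0 .$$
Add $su$ to $\theta_j$, and let $\theta'$ be any point within $s/8$ of the result. On these contexts, arm $j$ gains at least $sx_{\min}/4$ against every other arm. So $\dim W(\theta')>m$ for all small $s$. Thus no point of $\mathcal N_m$ is a density point of $\mathcal N_m$, and the set is null by Lebesgue's density theorem. ∎

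## 6. Two Lower Bounds

The first bound shows that $\iota\ge1$ is needed even for an almost-everywhere statement. It is a simple case of the known fragility of bandit algorithms that underestimate the noise (Fan and Glynn 2021).

**Proposition 1.** Let $d=1$, $\mathcal A=\{0,1\}$, $0<\iota<1$, and let the noise be Gaussian. For every $\theta>0$, $\mathrm{Regret}(T)\ge T^{1-\iota^2-o(1)}$.

**Proof.** Fix $b>0$ and put $m=1+\lceil2\iota^2b^{-2}\log(2T)\rceil$. Draw the successive rewards of action 1 in advance. The first $m$ have average at most $-b$ with probability $\Phi(-(b+\theta)\sqrt m)$. On this event, once action 1 has been played $m$ times, each round plays it again with probability at most $\exp(-(m-1)b^2/(2\iota^2))\le1/(2T)$. Hence
$$\mathrm{Regret}(T)\ge\tfrac12\theta(T-m)\,\Phi(-(b+\theta)\sqrt m)=T^{1-\iota^2(1+\theta/b)^2-o(1)} .$$
Let $b\to\infty$. ∎

The second bound shows that exceptional parameters exist. Let $\omega$ be uniform on the unit circle $S^1$, and consider
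$$\mathcal A=\{(1,u):u\in S^1\}\cup\{(1.001,\ \omega/2)\}\subset\mathbb R^3.\tag{6.1}$$
Call the two parts the *rim* and the *apex*. At $\theta_\lambda=(\lambda,0,0)$ with $\lambda\in[1,2]$, the apex is optimal by at least $10^{-3}$ and $M$ is invertible. All the conditions of Remark 1 therefore hold.

**Theorem 2.** For the action sets (6.1), Gaussian noise and $\iota=1$, there is $\lambda\in[1,2]$ such that $\mathrm{Regret}(T)\ge T^{1/5}$ at $\theta_\lambda$ for infinitely many $T$.

The proof is in Appendix A.4. The idea is that TS guards against each single wrong belief only down to an error probability of about $1/T$. On the rim there are about $T^{1/4}$ distinguishable wrong beliefs, and their probabilities add up.

We do not determine the least inflation that works at every parameter. Theorems 1 and 2 show that $\iota^2=1+d/2$ works and that $\iota=1$ does not.

## Appendix A. Additional Proofs

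### A.1. Proof of Lemma 1

Put $\alpha=d+2-2\iota^2$. In Definition 1 it suffices to consider integer values of $z^2$, so $\mathcal E_\iota$ is a Borel set. Suppose it has positive $\alpha$-dimensional Hausdorff measure. By Frostman's lemma (Mattila 1995, Theorem 8.8), it then carries a nonzero compactly supported measure $\nu$ that gives mass at most $r^\alpha$ to every ball of radius $r$. We show that $\nu$-almost every parameter is tame, which is a contradiction.

*Reduction to a few stopping times.* Fix $n$ and $z\le2\iota\sqrt{\log n}$, and put $\kappa=1/\log n$. Use the filtration that at time $s$ contains $A_s$ but not $Y_s$. For $0\le i\le C\log^2n$ define
$$\tau_i=n\wedge\min\{s:\det V_{s+1}>(1+\kappa)^i\}.$$
These stopping times do not involve $\theta$.

Let $\tau$ be the first time that $\|e_s\|_{V_s}>z$. On $\{\tau\le n\}$, take the least $i$ with $\det V_\tau\le(1+\kappa)^i$. Then $\tau_i\ge\tau$ and $V_{\tau_i}\preceq(1+\kappa)V_\tau$. With $u=e_\tau/\|e_\tau\|_{V_\tau}$,
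$$\sqrt{1+\kappa}\,\|e_{\tau_i}\|_{V_{\tau_i}}\ge\langle u,V_{\tau_i}e_{\tau_i}\rangle>z+\sum_{\tau\le s<\tau_i}\langle u,A_s\rangle\varepsilon_s .$$
The sum has conditional mean zero and variance at most $\kappa$. It is therefore at least $-2\sqrt\kappa$ with conditional probability at least $3/4$. Since $\kappa z^2\le4\iota^2$,
$$\mathbb P_\theta(Z_n>z)\le\tfrac43\sum_i\mathbb P_\theta\big(\|e_{\tau_i}\|^2_{V_{\tau_i}}\ge z^2-C\big).\tag{A.1}$$

*Averaging over $\nu$.* Let $\bar{\mathbb P}$ be the law of the observations when the parameter is drawn from $N(0,I)$. Fix $i$ and drop the subscript $\tau_i$. By Bayes' rule, the density of $\mathbb P_\theta$ relative to $\bar{\mathbb P}$ at this time is
$$\sqrt{\det V}\exp\big(\tfrac12\|\theta\|^2-\tfrac12\|\theta-\hat\theta\|_V^2\big).$$
For $q\ge z^2-C$ we have $e^{-q/2}\le Ce^{-z^2/2}e^{-\kappa q/2}$. The $\nu$-integral of the $i$-th term in (A.1) is thus at most
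$$Ce^{-z^2/2}\,\bar{\mathbb E}\Big[\sqrt{\det V}\int e^{-\kappa\|\theta-\hat\theta\|_V^2/2}\,\nu(d\theta)\Big].$$
If $\|w-\theta\|\le n^{-1/2}$, then $\|w-\hat\theta\|_V^2\le2\|\theta-\hat\theta\|_V^2+C$. Averaging over such $w$ and using the bound on the $\nu$-mass of balls,
$$\int e^{-\kappa\|\theta-\hat\theta\|_V^2/2}\,\nu(d\theta)\le Cn^{(d-\alpha)/2}\int e^{-\kappa\|w-\hat\theta\|_V^2/4}\,dw=\frac{Cn^{\iota^2-1}\kappa^{-d/2}}{\sqrt{\det V}} .$$
Summing over $i$ gives
$$\int\mathbb P_\theta(Z_n>z)\,\nu(d\theta)\le Cn^{\iota^2-1}(\log n)^{2+d/2}e^{-z^2/2}.$$
Divide by $n^{\iota^2-1}(\log n)^{5+d/2}e^{-z^2/2}$, and sum over powers of two $n$ and integers $z^2\le4\iota^2\log n$. The total is finite. So the sum of the integrands is finite for $\nu$-almost every $\theta$, and each such $\theta$ is tame. ∎

### A.2. Proof of Lemma 2

We first choose $\eta\in(0,\delta/2]$, $\upsilon>0$ and a bounded symmetric matrix $\Upsilon=\Pi\Upsilon\Pi$, depending only on $\mathcal A$, such that
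$$\mathbb E\Upsilon\succeq\upsilon\Pi,\qquad aa^\top\succeq\Upsilon\ \text{ for every extreme point $a$ with }g(a)\le2\eta .$$
For small $\eta$, the matrix $\Upsilon=A^\star A^{\star\top}-2\mathbf aD_{2\eta}\Pi$ works, where $D_z$ is defined in Step 5 of the proof of Theorem 1. Under the conditions of Remark 1 one may instead take $\eta=\delta/3$ and $\Upsilon=A^\star A^{\star\top}1\{\Delta\ge\delta\}$.

Let $O_s=\{\langle v_s,A_s^\star\rangle\ge-\eta\}$ be the event that round $s$ is nearly optimistic. Put
$$X_s=1_{O_s}\big(\operatorname{tr}(\Sigma_s\Upsilon_s)\big)_+\in[0,\mathbf a^2],\qquad z=\iota\sqrt{2\log n}+\frac{\eta}{2\mathbf a}.$$
Let $E_n$ be the event that $Z_n\le z$, that (2.3) and (2.4) hold, and that
$$\sum_{n/4<s\le n/2}\Upsilon_s\succeq\frac{\upsilon n}{8}\Pi .$$
Tameness and Hoeffding's inequality give $\mathbb P(E_n^c)\le n^{-1}e^{-c\sqrt{\log n}}$ for large $n$.

*Rare optimism.* Suppose $\|e_s\|_{V_s}\le z$. Given the past and $\mathcal A_s$, we have $\langle v_s,A_s^\star\rangle\ge\|A_s^\star\|_{\Sigma_s}(\iota G-z)$ with $G$ standard normal. Since $\|A_s^\star\|_{\Sigma_s}\le\mathbf a$, the conditional probability of $O_s$ is at least
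$$p:=\Phi\Big(-\frac{z-\eta/\mathbf a}{\iota}\Big)\ge n^{-1}e^{c\sqrt{\log n}}.$$
Therefore $\mathbb E_sX_s\ge p\upsilon\operatorname{tr}(\Pi\Sigma_s)$.

From now on work on $E_n$. When $O_s$ occurs, the choice of $A_s$ gives
$$g(A_s)\le\langle v_s,A_s-A_s^\star\rangle\le\rho\|A_s\|_{\Sigma_s}+\eta .$$
In that case,
$$g(A_s)\le2\eta\qquad\text{or}\qquad\|A_s\|_{\Sigma_s}>\eta/\rho.\tag{A.2}$$
Either way $X_s\le(\mathbf a\rho/\eta)^2\|A_s\|^2_{\Sigma_s}$ for large $n$, so $\sum_{s\le n}X_s\le C\log^2n$ by (2.1). By (2.4) and the monotonicity of $\Sigma_s$,
$$\operatorname{tr}(\Pi\Sigma_{n/4})\le\frac{C\log^2n}{np}\le\Big(\frac{\eta}{\mathbf a\rho}\Big)^2$$
for large $n$.

*Optimism in every round.* For $n/4\le s\le n$ it follows that $|\langle v_s,A_s^\star\rangle|\le\rho\|A^\star_s\|_{\Sigma_s}\le\eta$. So $O_s$ and (A.2) hold in all these rounds. An action outside $W$ has gap above $\delta\ge2\eta$, which proves the last assertion of the lemma.

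By (2.1), the second alternative in (A.2) occurs at most $C\log^2n$ times. In every other round, $A_s\in W$ and $A_sA_s^\top\succeq\Upsilon_s$. Thus $K_t\succeq(\upsilon n/8-C\log^2n)\Pi$ for $t>n/2$, and we may take $c_1=\upsilon/10$. ∎

### A.3. Proof of Lemma 3

Put $z_1^2=(2\iota^2-1)\log n$ and $z_2^2=(2\iota^2-\frac12)\log n$. Tameness gives $\mathbb P(Z_n>z_1)\le n^{-1/2+o(1)}$.

Let $a_s^\circ$ maximize $\|a\|_{\Sigma_s}$ over $\mathcal A_s$, and let $h_s$ be the maximum. Set $\beta=4\mathbf a\|\theta\|/(z_2-z_1)$ and
$$X_s=h_s^2\cdot1\{h_s\ge\beta,\ \langle v_s,a_s^\circ\rangle\ge(z_2-z_1)h_s\}.$$
If $X_s>0$ and (2.3) holds, then
$$\rho\|A_s\|_{\Sigma_s}\ge\langle v_s,A_s\rangle\ge\langle v_s,a_s^\circ\rangle-2\mathbf a\|\theta\|\ge\tfrac12(z_2-z_1)h_s .$$
So $X_s\le C\|A_s\|^2_{\Sigma_s}$, and $\sum_{s\le n}X_s\le C\log n$.

Let $\lambda_s$ be the largest eigenvalue of $\Sigma_s$ on $U$. Then $\mathbb E_sh_s^2\ge\varsigma\lambda_s$. If $\|e_s\|_{V_s}\le z_1$, then
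$$\mathbb E_sX_s\ge p(\varsigma\lambda_s-\beta^2),\qquad p:=\Phi(-z_2/\iota)\ge n^{-1+1/(5\iota^2)} .$$
Sum over $s\le n/2$ and apply (2.4). With probability at least $1-n^{-1/3}$,
$$\varsigma\lambda_{n/2}\le\beta^2+\frac{C\log n}{np}\le\frac{C}{\log n}.\qquad∎$$

### A.4. Proof of Theorem 2

We first study TS when a rim action is optimal. We then change measure to $\theta_\lambda$, as in Lai and Robbins (1985), but from a continuum of alternatives.

*Setup.* Draw the parameter $\Theta$ from $N(0,I_3)$, and write $\Theta=(\lambda-b,\ bu_0)$ with $b>0$ and $u_0\in S^1$. The errors $e_t,v_t$ are now taken relative to $\Theta$. Let $\mathcal O$ be the set of parameters with $\lambda,b\in[1,2]$. Define
$$a_0=(1,u_0),\qquad f=(0,u_0^\perp),\qquad f'=(0,-u_0),\qquad q=(1,-u_0).$$
With $A_t^{(1)}$ denoting the first coordinate,
$$A_t=A_t^{(1)}a_0+x_tf+y_tf',\qquad x_t=\langle f,A_t\rangle,\qquad y_t=\langle q,A_t\rangle\ge0 .$$
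We have $\langle\Theta,a_0\rangle=\lambda$, $\langle\Theta,f\rangle=0$ and $\langle\Theta-\theta_\lambda,A_t\rangle=-by_t$. Put
$$Q_t=\frac{b^2}2\sum_{s<t}y_s^2,\qquad \sigma_t=\|f\|_{\Sigma_t},\qquad G_t=\frac{\langle v_t,f\rangle}{\sigma_t},\qquad \ell_t=(\log t)^{1/10}.$$
Thus $Q_t$ is the information collected against $\theta_\lambda$. Write $\tilde\theta_t=(\tilde c_t,\tilde w_t)$. When a rim action is played, it is $(1,\tilde w_t/\|\tilde w_t\|)$.

In Steps 1–4, pathwise statements hold almost surely on $\{\Theta\in\mathcal O\}$ for all large $t$, and constants may depend on the path. Lemmas 1 and 3 and the Borel–Cantelli lemma give, for almost every $\Theta$,
$$\|e_t\|_{V_t}\le\ell_t,\qquad \Sigma_t\preceq\frac{C}{\log t}I,\qquad \|\xi_t\|^2\le(2+o(1))\log t.\tag{A.3}$$
Call round $t$ *calm* if $\|\xi_t\|\le\ell_t$. In a calm round, $\|v_t\|=O(\ell_t/\sqrt{\log t})$ and $|G_t|\le2\ell_t$. A rim action is then played, and
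$$x_t=\frac{\sigma_tG_t}{\|\tilde w_t\|}=\sigma_t\Big(\frac{G_t}b+o(1)\Big),\qquad y_t=\Big(\frac12+o(1)\Big)x_t^2.\tag{A.4}$$

*Step 1: the tangential variance.* The Sherman–Morrison formula and convexity of $s\mapsto s^{-2}$ give
$$\sigma_{t+1}^{-4}-\sigma_t^{-4}\ge2\sigma_t^{-6}(\sigma_t^2-\sigma_{t+1}^2)=\frac{2\sigma_t^{-6}\langle A_t,\Sigma_tf\rangle^2}{1+\|A_t\|^2_{\Sigma_t}} .$$
By (A.3), $|\langle f',\Sigma_tf\rangle|\le C\sigma_t/\sqrt{\log t}$. In a calm round, (A.4) therefore gives
$$\sigma_t^{-3}\langle A_t,\Sigma_tf\rangle=m_t+\gamma_t/b+o(1).$$
Here $m_t$ is determined by $\Theta$ and the past, and $\gamma_t=\langle\xi_t,\Sigma_t^{1/2}f\rangle/\sigma_t$ is conditionally standard normal. For any fixed $R$, the increment of $\sigma_t^{-4}$ is thus at least
$$2\min\{(m_t+\gamma_t/b)^2,R\}\,1\{t\text{ is calm}\}-o(1).$$
The conditional mean of the minimum is smallest when $m_t=0$, and the probability of a calm round tends to one. Apply the strong law for bounded martingale differences and let $R\to\infty$. This gives
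$$\sigma_t^4\le(1+o(1))\frac{b^2}{2t}.\tag{A.5}$$

*Step 2: near and far rounds.* At least $t/4$ rounds $s\in[t/2,t)$ are calm, and $\sum_{s<t}\|A_s\|^2_{\Sigma_t}\le3$. So one of these rounds has $\|A_s\|_{\Sigma_t}\le C/\sqrt t$. By (A.4) and (A.5),
$$\|a_0\|_{\Sigma_t}\le\|A_s\|_{\Sigma_t}+|x_s|\sigma_t+y_s\le C\ell_t^2/\sqrt t.\tag{A.6}$$
It follows that $\langle\tilde\theta_t,a_0\rangle\to\lambda$ and $\langle\tilde\theta_t,f\rangle\to0$ along all rounds.

Call a round *far* if $y_t\ge1/2$, and *near* otherwise. Every apex round is far. If the rim is played, then $1.5\|\tilde w_t\|\ge10^{-3}\tilde c_t$. Since $\tilde c_t\ge\lambda-o(1)-\|\tilde w_t\|$, this forces $\|\tilde w_t\|\ge1/2000$. So in near rounds,
$$|x_t|\le Ct^{-1/4}(\ell_t+\|\xi_t\|),\qquad y_t\le x_t^2.\tag{A.7}$$

In a far round, $\langle\Theta,A_t\rangle\le\lambda-0.49$ while $\langle\tilde\theta_t,A_t\rangle\ge\lambda-o(1)$. Hence $\|A_t\|^2_{\Sigma_t}\ge c/\log t$, and by (2.1) there are $O(\log^2t)$ far rounds before $t$.

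Finally, suppose $\langle\tilde w_t,u_0\rangle\ge0.01b$. Then $\tilde c_t\le2$ and $10^{-3}\tilde c_t<\|\tilde w_t\|/2$, so the rim is played and the round is near. Therefore
$$\langle v_t,f'\rangle>0.99\,b\quad\text{in every late far round.}\tag{A.8}$$

*Step 3: far rounds occur only when $Q_t$ is small.* Expand
$$V_tq=q+\Big(\sum_{s<t}y_sA_s^{(1)}\Big)a_0+\Big(\sum_{s<t}y_sx_s\Big)f+\Big(\sum_{s<t}y_s^2\Big)f'.$$
By (A.7), the count of far rounds and the strong law for powers of $\|\xi_s\|$, the first two sums are $O(\ell_t^2t^{1/2})$ and $O(\ell_t^3t^{1/4})$. Taking $\Sigma_t$-norms and using (A.5) and (A.6),
$$\|f'\|_{\Sigma_t}\sum_{s<t}y_s^2\le\|q\|_{V_t}+O(\ell_t^4).$$
Now $\|q\|^2_{V_t}=2+\sum_{s<t}y_s^2\ge c\log t$, and $\ell_t^4=o(\sqrt{\log t})$. Hence $\|f'\|^2_{\Sigma_t}\le(1+o(1))b^2/(2Q_t)$. By (A.3), $\|v_t\|^2_{V_t}\le(2+o(1))\log t$. With (A.8), this shows that
$$Q_t\le1.03\log t\quad\text{in every late far round.}\tag{A.9}$$

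*Step 4: the information from near rounds.* Near rounds that are not calm contribute a finite total to $Q_t$. This follows from (A.7), because $\sum_tt^{-1}\mathbb E[\|\xi_t\|^41\{\|\xi_t\|>\ell_t\}]<\infty$. By (A.4) and (A.5), a calm round contributes at most $(1+o(1))G_t^4/(16t)$.

Define $\hat f_t$ as $f$ was defined, but from $\hat\theta_t$ in place of $\Theta$. Put $\hat G_t=\langle v_t,\hat f_t\rangle/\|\hat f_t\|_{\Sigma_t}$. We have $\|\hat f_t-f\|\le C|\langle e_t,f\rangle|\le C\ell_t\sigma_t$. By (A.3), $|\hat G_t-G_t|\le C\ell_t^2/\sqrt{\log t}\to0$ in calm rounds.

Given the observed history alone, $v_t\sim N(0,2\Sigma_t)$. So $\hat G_t\sim N(0,2)$ independently of that history, and $\mathbb E\hat G_t^4=12$. Since $\hat\theta_t\to\Theta$ almost surely, $1\{\hat\theta_t\in\mathcal O\}\to1\{\Theta\in\mathcal O\}$ in $L^2$. Thus $\mathbb E[\hat G_t^4\mid\Theta\in\mathcal O]\to12$, and Fatou's lemma gives
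$$\mathbb E\Big[\liminf_{T\to\infty}\frac1{\log T}\sum_{2\le t<T}\frac{\hat G_t^4}{16t}\ \Big|\ \Theta\in\mathcal O\Big]\le\frac34 .$$
With positive probability this lower limit is below one. On that event,
$$Q_t\le1.03\log t\quad\text{for infinitely many }t.\tag{A.10}$$
Indeed, if far rounds recur, (A.9) applies. If they stop, $Q_t$ equals the contribution of the near rounds plus a constant.

*Step 5: change of measure.* By Fubini's theorem, we can fix $\lambda,b\in[1,2]$ such that, for uniform $u_0$, the almost sure statements above hold and (A.10) has positive probability. The log-likelihood ratio of $\Theta$ against $\theta_\lambda$ after $T$ rounds is
$$Q_{T+1}-b\sum_{s\le T}y_s\varepsilon_s=(1+o(1))Q_{T+1},$$
by the martingale strong law. Let $B_T(u_0)$ be the event that this log-likelihood ratio is at most $1.04\log T$ and that more than $T/2$ of the first $T$ actions are rim actions within $T^{-1/4}\log T$ of $a_0$.

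By (A.7), (A.10) and the monotonicity of $Q_t$, with positive probability $B_T(u_0)$ occurs for infinitely many powers of two $T$. By the Borel–Cantelli lemma, $\int\mathbb P_\Theta(B_T(u_0))\,du_0\ge(\log T)^{-2}$ for infinitely many such $T$. For these $T$,
$$\int\mathbb P_{\theta_\lambda}(B_T(u_0))\,du_0\ge T^{-1.04}(\log T)^{-2}.$$
A given path lies in $B_T(u_0)$ only for $u_0$ in a set of diameter at most $2T^{-1/4}\log T$. So under $\theta_\lambda$, the probability of more than $T/2$ rim actions is at least $cT^{-0.79}(\log T)^{-3}$. Each rim action costs at least $10^{-3}$. The regret is therefore at least $cT^{0.21}(\log T)^{-3}$, which exceeds $T^{1/5}$ for large $T$. ∎
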